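# The price of index rules in the allocation of simulation experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Futschik and Pflug distribute simulation runs among $k$ alternatives by a one-step rule in which the priority of each alternative depends on the data of all of them. We ask how much is lost if this is simplified to an index rule, whose priorities depend on an alternative's own observations but not on the other observations or on the running time. For $k\ge3$ and independent normal errors with a known common variance, we compare with the large deviation rate of the best fixed allocation, in the worst case over the means. If the indices may depend on the budget, the best index rule loses a factor $\sqrt{2k}-(2k)^{1/4}+O(1)$. If they may not, it loses exactly $k/2$, as equal allocation does. If the budget is known and the optimal rate is known up to a factor $\kappa$, the loss is of order $\min(\kappa,\sqrt k)$. The results hold for the rate of the realized allocation, for the expected cost of selection, and for the expected number of non-optimal points in a nonempty confidence set.

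**Key words:** Discrete Stochastic Optimization, Index Rules, Large Deviations, Lower Bounds, Ramsey Theory.

## 1 Introduction

Let $S=\{1,\dots,k\}$, $k\ge3$, be a set of decisions whose expected results can be evaluated only by simulation. The task is

$$\left\|\begin{array}{l}\text{Minimize } F_i=\mathbf E(\xi_{i,1})\\ \text{over } i\in S.\end{array}\right. \tag{1}$$

Throughout, the simulation outputs $\xi_{i,1},\xi_{i,2},\dots$ are independent and $N(F_i,1)$ distributed. The vector $F$ belongs to the set $\mathcal F$ of vectors with a unique minimizer $i^*$. We write $F^*$ for the minimum and $\Delta_i=F_i-F^*$ for the gaps.

A *procedure* with budget $n$ takes $n$ observations sequentially, $m_i$ of them from alternative $i$. It then reports a nonempty set $\hat S^{(n)}\subseteq S$, which may depend on all the data. Its *plan* is $\alpha^{(n)}=(m_i/n)_{i\in S}$. Given a function $c$ with $c(0)=0$ and $c>0$ on $(0,\infty)$, its expected cost is

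$$u^{(n)}(F)=\mathbf E_F\sum_{i\in\hat S^{(n)}}c(\Delta_i).$$

This covers both goals of Futschik and Pflug (1996): $\hat S^{(n)}$ may be a single approximate solution of (1) or a confidence set for $i^*$. For nonrandom plans converging to $\alpha$, and for the empirical minimizer or the usual confidence sets, they show that $-\frac2n\log u^{(n)}(F)$ tends to

$$\gamma(\alpha,F)=\min_{i\ne i^*}\frac{\Delta_i^2}{1/\alpha_{i^*}+1/\alpha_i}. \tag{2}$$

They express $\gamma$ as a squared distance to a union of cones. That union is also the union of the half-spaces $\{x_i\le x_{i^*}\}$, $i\neq i^*$, which gives (2); see also Glynn and Juneja (2004). Let $\gamma^*(F)$ be the maximum of (2) over the standard simplex.

There are two ways to compare a procedure with this benchmark. For $\rho>0$, we call it *$\rho$-efficient* on a class $\mathcal C\subseteq\mathcal F$ *in the plan sense* if

$$\gamma(\alpha^{(n)},F)\ge\rho\,\gamma^*(F)-o_P(1)\qquad\text{for all }F\in\mathcal C, \tag{3}$$

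and *in the cost sense* if

$$\liminf_{n\to\infty}\ -\tfrac2n\log u^{(n)}(F)\ge\rho\,\gamma^*(F)\qquad\text{for all }F\in\mathcal C. \tag{4}$$

The *loss* $1/\rho$ is the factor by which the budget has to be enlarged. The convergence theorem of Futschik and Pflug concerns a regularized version of (3). The two senses are different (see Li and Wan (2026)), and we treat both.

For unrestricted procedures on $\mathcal F$, the value $\rho=1$ is attainable in (3); see e.g. Chen and Ryzhov (2023). In (4) the smallest loss is of order $\log k$. The upper bound goes back to the successive rejects rule of Audibert, Bubeck and Munos (2010), and it can be reached without knowing $n$ (Komiyama, Jang and Honda (2025)). For lower bounds see Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026).

Futschik and Pflug stress that $S$ may be very large and that the allocation rule should be simple. Their rule observes the alternative with the largest component of an estimated gradient. Each component depends on the data of all alternatives and is recomputed at every step. In the bandit problems with which they contrast their goal, something simpler can be optimal: each alternative carries an *index* that changes only when this alternative is observed (Gittins (1989)). Such a rule needs one index evaluation and one update of a priority queue per step.

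There are reasons to hope for the same simplification here. The index rule UCB-E of Audibert, Bubeck and Munos has bounded loss if $n$ and the order of $\gamma^*$ are known. For comparing all $F_i$ with a known threshold, an index rule without such knowledge has the optimal exponent up to a constant (Locatelli, Gutzeit and Carpentier (2016)). Greedy index rules also perform well in large selection problems (Li, Fan and Hong (2023)).

We determine how far the simplification can go. In either sense of efficiency, the smallest loss of an index rule is as follows.

| Information available to the indices | Smallest loss | Attained by |
|---|---|---|
| neither $n$ nor $\gamma^*$ | exactly $k/2$ | equal allocation |
| $n$ | $\sqrt{2k}-(2k)^{1/4}+O(1)$ | two-stage screening |
| $n$, and $\gamma^*$ up to a factor $\kappa$ | of order $\min(\kappa,\sqrt k)$ | UCB-E or screening |

The lower bounds (Theorems 1 and 2) are the main contribution. They allow randomized indices that depend on the label and the whole history of an alternative, and any final decision. The matching rules (Theorem 3) are known ones.

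The closest earlier result we know is due to Gore and Kalyanakrishnan (2026). They show that indices which use only an arm's own history, and are updated only when it is pulled, cannot achieve optimal cumulative regret. Polynomial losses in identification problems are known when agents communicate in few rounds (Tao, Zhang and Zhou (2019)). An index rule, in contrast, may react after every observation. We show that on suitable mean vectors it nevertheless behaves like a two-stage procedure. For this we borrow from complexity theory the idea of using Ramsey's theorem to make an algorithm depend only on the order of its inputs; see Moran, Snir and Manber (1985).

## 2 Index rules and necessary sampling effort

An *index rule* is given by measurable functions

$$I_{i,m}=I^{(n)}_{i,m}(U,\xi_{i,1},\dots,\xi_{i,m}),\qquad i\in S,\ m\ge0,$$

with values in some $[-\infty,\infty]^d$, ordered lexicographically. Here $U$ is a random seed shared by all alternatives. It is independent of the observations, and its law does not depend on $F$. When the current sample sizes are $m_1,\dots,m_k$, the rule observes the alternative with the smallest pair $(I_{i,m_i},i)$. The rule is *budget-free* if the indices do not depend on $n$.

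We realize all mean vectors on one probability space by writing $\xi_{i,t}=F_i+Z_{i,t}$. If $F_i=x$, the $t$-th observation of alternative $i$ gets the *key*

$$K_{i,t}(x)=\Big(\max_{m<t}I_{i,m},\ i,\ t,\ x\Big).$$

Keys are compared lexicographically. They are distinct, they increase in $t$, and they do not depend on the other means. The use of running extrema of indices is familiar from Weber (1992).

**Lemma 1** *An index rule takes the observations in increasing order of the keys $K_{i,t}(F_i)$.*

**Proof.** Suppose that $i$ is chosen when the sample sizes are $m_1,\dots,m_k$, and let $l\ne i$. For each $m\le m_i$, alternative $i$ was chosen at sample size $m$. Hence $(I_{i,m},i)<(I_{l,m'},l)$ for some $m'\le m_l$. Taking maxima gives $K_{i,m_i+1}(F_i)<K_{l,m_l+1}(F_l)$. So the observation taken has the smallest key among those not yet taken. □

The next two lemmas hold for all procedures. The first is the standard change of measure of Lai and Robbins (1985), in a fixed-budget form like that of Degenne (2023).

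**Lemma 2** *Let a procedure be $\rho$-efficient in the cost sense on a class containing two vectors $F,G$ with different minimizers. If*

$$\limsup_{n}\mathbf P_G\Big\{\sum_i\alpha_i^{(n)}(F_i-G_i)^2\le z\Big\}>0, \tag{5}$$

*then $\rho\gamma^*(F)\le z$.*

**Proof.** Since $\hat S^{(n)}$ is nonempty and $u^{(n)}(G)\to0$, the minimizer of $G$ lies in $\hat S^{(n)}$ with $\mathbf P_G$-probability tending to one. The log-likelihood ratio of $G$ to $F$ equals

$$\frac n2\sum_i\alpha_i^{(n)}(F_i-G_i)^2+M_n,$$

where under $G$ the term $M_n$ is a sum of martingale differences with variance $O(n)$.

Let $E_n$ be the event that the inequality inside (5) holds, that $M_n\le n^{2/3}$, and that $\hat S^{(n)}$ contains the minimizer of $G$. Then $\limsup\mathbf P_G(E_n)>0$. With $c_0=\min_{i\ne i^*}c(\Delta_i)>0$, computed for $F$,

$$u^{(n)}(F)\ge c_0\mathbf P_F(E_n)\ge c_0\exp(-nz/2-n^{2/3})\,\mathbf P_G(E_n).$$

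Now apply (4). □

For $g>0$ and $\kappa\ge1$ put $\mathcal F(g,\kappa)=\{F\in\mathcal F: g\le\gamma^*(F)\le\kappa g\}$. The following argument adapts the reflection of one mean used by Carpentier and Locatelli (2016).

**Lemma 3** *Let a procedure be $\rho$-efficient in either sense on $\mathcal F$ or on $\mathcal F(g,\kappa)$. Under every $G$ in that class, each non-optimal alternative $i$ with gap $\Delta_i$ satisfies*

$$\alpha_i^{(n)}\ge\frac{\rho\,\gamma^*(G)}{4\Delta_i^2}-o_P(1).$$

**Proof.** In the plan sense this follows from $\gamma(\alpha,G)\le\alpha_i\Delta_i^2$.

For the cost sense, obtain $F$ from $G$ by replacing $G_i$ with $G^*-d$, where $0<d\le\Delta_i$. The gaps of $F$ are $d$ and the numbers $\Delta_l+d$, $l\ne i,i^*$. The value $\gamma^*$ is a continuous, symmetric and nondecreasing function of the gaps. Thus $\gamma^*(F)$ tends to $0$ as $d\to0$ and is at least $\gamma^*(G)$ at $d=\Delta_i$. Choose $d$ with $\gamma^*(F)=\gamma^*(G)$. Then $F$ is in the class and $(F_i-G_i)^2\le4\Delta_i^2$, so Lemma 2 gives the claim. □

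## 3 The reduced problem

We now replace an arbitrary index rule by a finite-dimensional object. Put

$$q_j=(1+\sqrt j)^2,\qquad \phi_k=\min_{1\le j\le k}\Big(\frac j2+\frac k{q_j}\Big),$$

where $j$ is an integer. Auxiliary facts are collected in Lemmas 7–9 of the Appendix.

Let $0<\delta<1$. A *$\delta$-tree* of height $0$ is a set consisting of one real number. A $\delta$-tree of height $h+1$ is a union $L\cup R$ of two $\delta$-trees of height $h$ such that $D=\min R-\max L$ is positive and both $L$ and $R$ have diameter at most $\delta D$. Every interval of positive length contains $\delta$-trees of all heights.

A *rank plan* $\beta$ assigns a point $\beta(\pi)$ of the simplex to each ranking $\pi$ of $S$. For $G$ with distinct entries, let $\pi_G$ list the alternatives by increasing $G_i$. A rule *imitates* $\beta$ if for each $\delta$ there is a $\delta$-tree $Y$ of height $k$ such that

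$$\limsup_n\mathbf P_G\{\|\alpha^{(n)}-\beta(\pi_G)\|_\infty\le2\delta\}>0\quad\text{for all }G\in Y^k\text{ with distinct entries.} \tag{6}$$

If (6) holds for each $\delta$ with a plan $\beta_\delta$, then every limit point of $\beta_\delta$ as $\delta\to0$ is imitated.

A *screening plan* is a rank plan described by numbers $0\le b_i\le a_i\le1$ with $\sum b_i\le1\le\sum a_i$. Each alternative first receives $b_i$. The alternatives are then raised to $a_i$ one after another until the total is $1$. An *ascending* screening plan does this in the order $\pi$, and a *descending* one in the reverse order. The screening plans form a compact set.

**Lemma 4** *Every index rule imitates a screening plan.*

**Proof.** Fix $\delta$ and an integer $N\ge k/\delta$. By Lemma 9 (ii) there is a $\delta$-tree $X$ such that every colouring of its pairs with $(2kN)!$ colours has a monochromatic $\delta$-tree $Y\subseteq X$ of height $k$. The set $X$ does not depend on $n$.

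Let $n\ge N^2$ and $\ell=\lceil n/N\rceil$, and fix a realization of $U$ and the $Z_{i,t}$. An *item* of alternative $i$ is a pair $p=(i,s)$ with $1\le s\le N$. Its key at level $x$ is $K_p(x)=K_{i,s\ell}(x)$. Colour a pair $x<y$ of $X$ by the relative order of the $2kN$ keys $K_p(x),K_p(y)$, and take a monochromatic $Y$. For distinct $x,y\in Y$, the truth of $K_p(x)<K_{p'}(y)$ then depends only on $p$, on $p'$, and on whether $x<y$.

Write $p\preceq p'$ if $K_p(x)<K_{p'}(y)$ for some distinct $x,y\in Y$. This relation is reflexive and total. To see that it is transitive, let $p\preceq p'\preceq p''$. Since $|Y|\ge8$, some $y\in Y$ has two points of $Y$ on each side. Choosing distinct $x,z$ on the appropriate sides of $y$ gives $K_p(x)<K_{p'}(y)<K_{p''}(z)$, so $p\preceq p''$.

Call the equivalence classes of $\preceq$ *blocks*. If $p$ lies in an earlier block than $p'$, then $K_p(x)<K_{p'}(y)$ for all distinct $x,y\in Y$. Moreover $(i,s)\preceq(i,s')$ for $s<s'$, because keys increase in $t$. Hence for every $G\in Y^k$ with distinct entries, the keys $K_{(i,s)}(G_i)$ list the items block by block, always in the same order of blocks.

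For $p,p'$ in one block, possibly equal, the inequality $K_p(x)<K_{p'}(y)$ holds for some distinct $x,y$ and fails for others. So it holds either exactly when $x<y$ or exactly when $x>y$. Call the pair ascending or descending accordingly. This notion is symmetric in $p,p'$.

Suppose that within a block $(p,p')$ is ascending and $(p',p'')$ is descending. With $y=\max Y$ we get

$$K_p(x)<K_{p'}(y)<K_{p''}(z)$$

for all distinct $x,z<y$, in either order. This contradicts $p''\preceq p$. Thus all pairs in a block have the same type. The items of a block are therefore listed alternative by alternative, either always by increasing or always by decreasing $G_i$.

Let $N\beta_i(\pi_G)$ be the number of items of $i$ among the first $N$ in the list. Then $\beta$ is a screening plan. Indeed, $Nb_i$ counts the items of $i$ before the block containing position $N$, and $Na_i$ also counts those in that block.

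By Lemma 1, the items whose observations have been taken after $n$ steps form an initial segment of the list. Its length is $\sum_i\lfloor m_i/\ell\rfloor$. Since $N-1<n/\ell\le N$, this length lies between $N-k$ and $N$. Consequently

$$0\le N\beta_i(\pi_G)-\lfloor m_i/\ell\rfloor\le k,\qquad 0\le N\alpha_i^{(n)}-\lfloor m_i/\ell\rfloor\le2,$$

and so $\|\alpha^{(n)}-\beta(\pi_G)\|_\infty\le k/N\le\delta$.

For every realization we have found a pair $(Y,\beta)$ for which this bound holds simultaneously for all $G$ in (6). The pair belongs to a finite set that does not depend on $n$. Some fixed pair therefore works with probability bounded away from zero for infinitely many $n$. This is (6), and compactness finishes the proof. □

Without knowledge of the budget, even the second stage disappears.

**Lemma 5** *If a procedure with a budget-free index rule is $\rho$-efficient on $\mathcal F$ in either sense, then its rule imitates a constant rank plan.*

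**Proof.** Let $G^0=(-1,-2,\dots,-k)$. For $x\in[0,1]$, let $G^{i,x}$ be $G^0$ with its $i$-th entry replaced by $x$. All gaps of these vectors lie in $[1,k+1]$. By Lemmas 3 and 7 (i), under each of them every non-optimal alternative has proportion at least

$$\theta=\frac{\rho}{20k(k+1)^2}$$

with probability tending to one.

Let $\lambda$ be the key of the $n$-th observation taken under $G^0$, and put $t_i(x)=\#\{t:K_{i,t}(x)\le\lambda\}$. We claim that for fixed $i$ and $x\in[0,1]$, with probability tending to one,

$$\theta^2/3\le t_i(x)/n\le3/\theta. \tag{7}$$

Since $k\ge3$, some $l\ne i$ is optimal for neither $G^0$ nor $G^{i,x}$. The following statements hold with probability tending to one. The run under $G^0$ gives $\theta n\le t_l(-l)\le n$. Now consider the run under $G^{i,x}$.

After $n'=\lfloor\theta n/2\rfloor$ steps, an observation of $l$ with key at most $\lambda$ is still outstanding. By Lemma 1 all keys used so far are below $\lambda$, so $t_i(x)\ge\theta n'$. After $n''=\lceil2n/\theta\rceil$ steps, $l$ has more than $n$ observations. Then all keys up to $\lambda$ have been used, so $t_i(x)\le n''$. This proves (7).

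Fix $\delta$. Colour $x$ by the vector $w$ obtained by rounding each $t_i(x)/n$ down to an integer power of $1+\delta$. Under (7), the colours lie in a finite set depending only on $k,\theta,\delta$. Let $X\subset[0,1]$ be a $\delta$-tree high enough for Lemma 9 (i) to give a monochromatic tree of height $k$.

With probability tending to one, (7) holds on all of $S\times X$. Hence there are a fixed $\delta$-tree $Y$ of height $k$ and a fixed $w$ such that

$$w_in\le t_i(x)\le(1+\delta)w_in\qquad(i\in S,\ x\in Y)$$

has probability bounded away from zero for infinitely many $n$.

On this event, let $G\in Y^k$ and $W=\sum w_i$. After $\sum_i t_i(G_i)\in[Wn,(1+\delta)Wn]$ steps, the sample sizes are exactly $t_i(G_i)$. At the nonrandom time $\lfloor Wn\rfloor$ they therefore satisfy

$$w_in-\delta Wn-1\le m_i\le(1+\delta)w_in.$$

This gives (6) with the constant plan $w/W$. Let $\delta\to0$. □

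Next we see what efficiency requires of an imitated plan. Test vectors with well-separated scales also occur in lower bounds for unrestricted rules; see e.g. Khair and Komiyama (2026).

**Lemma 6** *Let a procedure be $\rho$-efficient on $\mathcal F$ in either sense, and let its rule imitate $\beta$. Then for every ranking $\pi=(i_0,\dots,i_{k-1})$,*

$$\rho\le\beta_{i_0}(\pi)+\beta_{i_1}(\pi), \tag{8}$$

$$\rho\le q_j\,\beta_{i_j}(\pi)\qquad(1\le j\le k-1). \tag{9}$$

**Proof.** Fix $j$ and $\delta$, and take $Y$ from (6). Split $Y=L\cup R$ and $L=L'\cup R'$ as in the definition of a tree, with distances $D$ and $D'\le\delta D$ between the parts. Since $|R'|=2^{k-2}\ge k-1$, there is a $G$ with ranking $\pi$ such that $G_{i_0}\in L'$, the entries $G_{i_1},\dots,G_{i_j}$ lie in $R'$, and all other entries lie in $R$.

Consider first the plan sense. The gaps of $i_1,\dots,i_j$ lie in $[D',(1+2\delta)D']$, and the others are at least $D'/\delta$. By Lemma 7 (iii) and (2),

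$$\gamma^*(G)\ge\frac{D'^2}{q_j+2k\delta^2},\qquad\gamma(\alpha,G)\le(1+2\delta)^2D'^2\alpha_{i_j}.$$

Combining (3) with (6) and letting $\delta\to0$ gives (9). For $j=1$ we may replace $\alpha_{i_1}$ by $(\alpha_{i_0}+\alpha_{i_1})/4$ in the second inequality. Since $q_1=4$, this gives (8).

For the cost sense, put $d=\sqrt\delta D$ and obtain $F$ by lowering $G_{i_j}$ by $d$. Then $i_j$ is the minimizer of $F$. The gaps of $i_0,\dots,i_{j-1}$ are at least $(1-\sqrt\delta)d$, and the others are at least $d/\sqrt\delta$. Lemmas 7 (iii) and 2 yield

$$\frac{\rho\,d^2}{q_j(1-\sqrt\delta)^{-2}+2k\delta}\le\rho\gamma^*(F)\le(\beta_{i_j}(\pi)+2\delta)\,d^2,$$

and (9) follows. For (8), take $j=1$, raise $G_{i_0}$ by $d/2$ and lower $G_{i_1}$ by $d/2$. The bounds on the gaps are unchanged, and the right-hand side becomes $(\beta_{i_0}(\pi)+\beta_{i_1}(\pi)+4\delta)d^2/4$. □

**Theorem 1** *Let $k\ge3$, and let a procedure with an index rule be $\rho$-efficient on $\mathcal F$ in either sense.*

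*(i) We have $1/\rho\ge\phi_k-\frac32\ge\sqrt{2k}-(2k)^{1/4}-\frac32$.*

*(ii) If the rule is budget-free, then $1/\rho\ge k/2$.*

**Proof.** For (ii), take the constant plan of Lemma 5 and rank its two smallest components first. Then (8) gives $\rho\le2/k$.

The second inequality in (i) is Lemma 8. For the first we may assume $\rho>2/k$, because $\phi_k\le k/2+1$. Let $\beta$ be the screening plan of Lemma 4.

Suppose that $\beta$ is descending. Under any fixed ranking, some set $T$ of two alternatives receives a total of at most $2/k$. Under every ranking, $T$ receives at least

$$\max\Big(\sum_{i\in T}b_i,\ 1-\sum_{i\notin T}a_i\Big),$$

with equality when $T$ is served last. Ranking $T$ first thus gives it at most $2/k$, contrary to (8). So $\beta$ is ascending.

Let $b=b_v=\min_i b_i$, and define $h(j)=j\rho/2+(k-j)b$. Since $b\le1/k<\rho/2$, the function $h$ is increasing and $h(0)\le1<h(k)$.

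By (8), $a_i+a_l\ge\rho$ for all $i\ne l$. Hence any $j\ge2$ of the $a_i$ sum to at least $j\rho/2$. Rank $j$ other alternatives first and $v$ next. If $h(j)>1$, the budget is used up before $v$ is raised, so $v$ receives only $b$. By (9),

$$2\le j\le k-1\ \text{ and }\ h(j)>1\quad\Longrightarrow\quad b\ge\rho/q_j. \tag{10}$$

Let $j$ be the smallest integer with $h(j)>1$. If $2\le j\le k-1$, then $h(j-1)\le1$ and (10) give

$$\frac1\rho\ge\frac{j-1}2+\frac{k-j+1}{q_j}\ge\phi_k-\frac32.$$

If $j=1$, then also $h(2)>1$. Now (10) and $kb\le1$ give $1/\rho\ge k/q_2\ge\phi_k-1$. If $j=k$, then $h(k-1)\le1$ gives $1/\rho\ge(k-1)/2\ge\phi_k-\frac32$. □

## 4 Prior information on the optimal rate

The mean vectors in Section 3 depend on the rule and may have extremely small gaps. One might hope that rough knowledge of $\gamma^*$ removes the difficulty. The next theorem uses an explicit family of test vectors to show that the loss grows linearly with the uncertainty about $\gamma^*$, until it reaches the order $\sqrt k$. We have not optimized the constant.

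**Theorem 2** *Let $k\ge3$, $g>0$ and $\kappa\ge1$. If a procedure with an index rule, which may depend on $n$, $g$ and $\kappa$, is $\rho$-efficient on $\mathcal F(g,\kappa)$ in either sense, then*

$$1/\rho\ge\min(\kappa,\sqrt k)/3000.$$

**Proof.** Put $\mu=\min(\kappa,\sqrt k)$. Summing Lemma 3 over the non-optimal alternatives and using Lemma 7 (i) gives $\rho\le16$. So we may assume $\mu\ge32$. Then $j=\lceil8k/\mu\rceil$ satisfies

$$8\mu\le j\le9k/\mu,\qquad k-2-j\ge k/2.$$

We use two families of mean vectors.

- For $i\in S$, the vector $A^i$ has entry $0$ at $i$, entry $-k^{-1/2}$ at one other place, and entry $1$ elsewhere.
- For $|T|=j$ and $v\notin T$, the vector $B^{T,v}$ has entries $0$ on $T$, entry $1$ at $v$, entry $-1$ at one other place, and entry $\sqrt k$ elsewhere.

By Lemma 7 (i), $\gamma^*(A^i)\in[\frac1{8k},\frac1k]$ and $\gamma^*(B^{T,v})\in[\frac1{8j},\frac1j]$. Multiply all these vectors by $y=\sqrt{8kg}$, keeping their names. Since $8k/j\le\kappa$, they now lie in $\mathcal F(g,\kappa)$.

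Put $a=\rho/40$ and $b=\rho/(160j)$. The bound in Lemma 3 is scale invariant. It shows that, with probability tending to one, $m_i\ge an$ under every $A^i$ and $m_v\ge bn$ under every $B^{T,v}$. Fix an $n$ and a realization for which all this holds. For $i\ne v$, write $i\to v$ if

$$K_{i,\lceil an\rceil}(0)<K_{v,\lceil bn\rceil}(y).$$

Consider the run under $A^i$. By Lemma 1, each of the $k-2$ alternatives $v$ at level $y$ for which $i\to v$ fails receives at least $bn$ observations. There are at most $1/b$ of these. Hence at least $k(k-2-1/b)$ pairs satisfy $i\to v$.

Suppose that for some $v$ there are $j$ alternatives $i$ with $i\to v$, and let $T$ consist of them. Under $B^{T,v}$ each of them receives at least $an$ observations. Then $ja\le1$, and so $\rho\le5/\mu$.

Otherwise fewer than $kj$ pairs satisfy $i\to v$. Then $1/b\ge k-2-j\ge k/2$, and so $\rho\le320j/k\le2880/\mu$. □

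## 5 Rules that attain the bounds

Let $\hat F_i(m)$ be the mean of the first $m$ observations of $i$. Each rule below selects a point $\hat X$. To cover the second goal as well, we enlarge $\hat X$ to a confidence set of a given level $1-\eta$.

Put $z_n=\sqrt{2\log(2kn/\eta)}$. Say that $i$ is *beaten* if

$$\hat F_i(m)-\hat F_l(m')>z_n\big(m^{-1/2}+m'^{-1/2}\big)$$

for some $l\ne i$, $1\le m\le m_i$ and $1\le m'\le m_l$. Let $\hat S^{(n)}$ consist of $\hat X$ and all unbeaten alternatives. With probability at least $1-\eta$, all $\hat F_i(m)$ with $m\le n$ are within $z_n/\sqrt m$ of $F_i$, and then $i^*$ is unbeaten. So $\hat S^{(n)}$ has level $1-\eta$ under any sampling rule. Its cost also bounds the cost of $\hat X$.

Screening in two stages is classical; see e.g. Tamhane and Bechhofer (1977). We use the following version.

**Algorithm:**

1. *Choose $j\in\{1,\dots,k\}$ and define $\rho$, $a$ and $b\le a$ by*
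$$\frac1\rho=\frac j2+\frac{k-j}{q_j-2},\qquad a=\frac\rho2,\qquad b=\frac{\rho}{q_j-2}.$$
2. *Take $n_1=\lfloor bn\rfloor$ observations from every alternative.*
3. *Call the $j$ alternatives with the smallest $\hat F_i(n_1)$ survivors. Raise their sample sizes to $n_2=\lfloor an\rfloor$.*
4. *Let $\hat X$ be the survivor with the smallest $\hat F_i(n_2)$.*

Since $ja+(k-j)b=1$, the budget suffices. The sampling is carried out by the index that equals $(0,0)$ for $m<n_1$, equals $(1,\hat F_i(n_1))$ for $n_1\le m<n_2$, and equals $(2,0)$ afterwards. The at most $k$ observations left over by rounding do no harm.

**Theorem 3** *Let $k\ge3$. The following index rules are $\rho$-efficient in both senses, whether they report $\{\hat X\}$ or the confidence set $\hat S^{(n)}$.*

*(i) On $\mathcal F$: the above algorithm with $j$ attaining the minimum in $\phi_k$. Here $1/\rho\le\phi_k+2$.*

*(ii) On $\mathcal F$: equal allocation, given by the budget-free index $I_{i,m}=m$, with $\hat X$ minimizing $\hat F_i(\lfloor n/k\rfloor)$. Here $1/\rho=k/2$.*

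*(iii) On $\mathcal F(g,\kappa)$: the rule with $I_{i,0}=-\infty$ and $I_{i,m}=\hat F_i(m)-\sqrt{gn/(2m)}$, with $\hat X$ minimizing $\hat F_i(m_i)$. Here $1/\rho=50\kappa$.*

Part (iii) is the result of Audibert, Bubeck and Munos (2010) for UCB-E, adapted to normal errors and to our criteria.

**Proof.** We first show that the algorithm is $\rho$-efficient for every $j$. By Lemma 7 (ii), all non-optimal alternatives satisfy $\Delta_i^2\ge4\gamma^*$.

With probability tending to one, the first stage orders all alternatives with different means correctly. Then $i^*$ survives. In the limit, any other survivor contributes at least $a\Delta_i^2/2\ge\rho\gamma^*$ to the minimum in (2). If $i$ does not survive, then $j$ non-optimal alternatives, including $i$, have gaps at most $\Delta_i$. Lemma 7 (ii) gives $\Delta_i^2\ge q_j\gamma^*$. Since $1/a+1/b=q_j/\rho$, its contribution is again at least $\rho\gamma^*$. This proves (3).

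For (4), suppose that $\hat S^{(n)}$ contains some $i\ne i^*$, and put $\varepsilon_n=2z_n/\sqrt{n_1}\to0$. If both $i$ and $i^*$ survive, then

$$\hat F_i(n_2)\le\hat F_{i^*}(n_2)+\varepsilon_n. \tag{11}$$

Otherwise there is a set $T$ of $j$ non-optimal alternatives with

$$\frac1j\sum_{l\in T}\hat F_l(n_1)\le\hat F_{i^*}(n_1)+\varepsilon_n. \tag{12}$$

Indeed, if $i^*$ does not survive, take the survivors. If $i^*$ survives and $i$ does not, take $i$ and the other survivors.

For fixed $i$ and $T$, the events (11) and (12) are normal tail events. On the scale $-\frac2n\log$, their rates are

$$\frac{a\Delta_i^2}2\ge\rho\gamma^*\qquad\text{and}\qquad\frac{bj}{j+1}\Big(\frac1j\sum_{l\in T}\Delta_l\Big)^2\ge\frac{jq_j}{(j+1)(q_j-2)}\,\rho\gamma^*\ge\rho\gamma^*.$$

Here we used Lemma 7 (ii) and $q_j\le2(j+1)$. A union bound proves (4). The case $j=k$ gives (ii).

Now let $j$ attain $\phi_k$. If $j=k$, then $1/\rho\le\phi_k$. If $j<k$, comparison with $j+1$ and the inequality $q_{j+1}\ge q_j+1$ give $2k\le q_j(q_j+1)$. Therefore

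$$\frac1\rho-\phi_k=\frac{2k-jq_j}{q_j(q_j-2)}\le\frac{2+2\sqrt j}{j+2\sqrt j-1}\le2.$$

This proves (i).

For (iii), put $A=g/50$, $r(m)=\sqrt{An/m}$ and $\Delta=\min_{i\ne i^*}\Delta_i$. The index is $\hat F_i(m)-5r(m)$. Outside an event of probability at most $2kne^{-An/2}$, we have $|\hat F_i(m)-F_i|\le r(m)$ for all $i$ and $1\le m\le n$. Then

$$F_i-6r(m)\le I_{i,m}\le F_i-4r(m).$$

Let $\tau_i$ be the first $m$ with $I_{i,m}>F^*-\Delta$. By the left inequality and Lemma 7, for large $n$,

$$\sum_{i\in S}\tau_i\le k+\sum_{i\in S}\frac{36An}{(\Delta_i+\Delta)^2}\le k+\frac{45An}{\gamma^*}\le n.$$

Lemma 1 now gives $m_i\ge\tau_i$ for all $i$. The right inequality gives $r(m_i)<(\Delta_i+\Delta)/4$. Hence $r(m_i)+r(m_{i^*})<3\Delta_i/4$ for $i\ne i^*$.

It follows that $\gamma(\alpha^{(n)},F)\ge A$ and that $\hat X=i^*$. Since $z_n=o(\sqrt n)$, every $i\ne i^*$ is also beaten for large $n$. Both (3) and (4) follow, because $A\ge\gamma^*/(50\kappa)$. □

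**Remark 1** *Theorems 1 and 3 locate the smallest loss with a known budget in $[\phi_k-\frac32,\phi_k+2]$. For $k=10^4$ it is between $128$ and $132$. Without knowledge of the budget it is $5000$.*

**Remark 2** *The lower bounds cannot be extended to indices that depend on the running time. Suppose that $j$ active alternatives have $m$ observations each and all others have fewer. For the next $j-1$ steps, give the index $\hat F_i(m)$ to the alternatives with exactly $m$ observations, and $+\infty$ to the rest. The worst active alternative is left behind, and the others can afterwards be recognized by their sample sizes. In this way a time-dependent index carries out successive rejects, whose loss in the cost sense is $O(\log k)$.*

## 6 Appendix: Properties of $\gamma^*$, $\phi_k$ and trees

**Lemma 7** *Let $F\in\mathcal F$ and $H=\sum_{i\ne i^*}\Delta_i^{-2}$.*

*(i) $1/(4H)\le\gamma^*\le1/H$.*

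*(ii) If $j$ non-optimal alternatives have average gap $\bar\Delta$, then $\gamma^*\le\bar\Delta^2/q_j$.*

*(iii) If $j$ of the $k-1$ positive gaps are at least $d$ and the others are at least $D$, then $1/\gamma^*\le q_j/d^2+2k/D^2$.*

**Proof.** Let $\alpha$ be optimal. Summing $\alpha_i\ge\gamma^*/\Delta_i^2$ gives the upper bound in (i).

For (ii), let $T$ be the set in question. We have $\Delta_i\ge\sqrt{\gamma^*}\,(1/\alpha_{i^*}+1/\alpha_i)^{1/2}$, and the right-hand side is convex in $\alpha_i$. The inequalities of Jensen and Cauchy–Schwarz give

$$\bar\Delta^2\ge\gamma^*\Big(\frac1{\alpha_{i^*}}+\frac{j}{\sum_{i\in T}\alpha_i}\Big)\ge\gamma^*q_j.$$

By homogeneity, $1/\gamma^*\le\sum w_i$ for all positive weights with $\gamma(w,F)\ge1$. For the lower bound in (i), take $w_i=2/\Delta_i^2$ and $w_{i^*}=\max_{i\ne i^*}w_i$. For (iii), give weight $(1+\sqrt j)/d^2$ to $i^*$ and weight $(1+1/\sqrt j)/d^2$ to each of the $j$ alternatives. Then add $2/D^2$ to all $k$ weights. □

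**Lemma 8** *For $k\ge3$ we have $0\le\phi_k-\sqrt{2k}+(2k)^{1/4}\le8$.*

**Proof.** With $y=(2k)^{1/4}$ and $z=1+\sqrt j$,

$$\frac j2+\frac k{q_j}-y^2+y=\frac12-(z-y)+\frac12(z-y)^2\Big(1+\frac yz\Big)^2.$$

The right-hand side is at least $\frac12(z-y-1)^2\ge0$. For $j=\lceil y^2\rceil\le k$ we have $1\le z-y\le2$, so it is at most $8$. □

The last lemma is a simple case of the Ramsey theory of trees (cf. Milliken (1979)). We include a proof for completeness.

**Lemma 9** *Fix $\delta$, a height $h$ and a number $C$ of colours.*

*(i) If the points of a $\delta$-tree of height $Ch$ are coloured, it contains a $\delta$-tree of height $h$ whose points have one colour.*

*(ii) There is an $h'$ such that, if the pairs of a $\delta$-tree of height $h'$ are coloured, it contains a $\delta$-tree of height $h$ whose pairs have one colour.*

**Proof.** We use the following fact. If $L\cup R$ is a tree and $L_1\subseteq L$, $R_1\subseteq R$ are trees of equal height, then $L_1\cup R_1$ is a tree.

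For (i), use induction on $C$, the case $C=1$ being trivial. Splitting $h$ times gives $2^h$ trees of height $(C-1)h$. If each of them contains a point of the last colour, choose one such point from each. Otherwise one of them uses only $C-1$ colours.

For (ii), we prove more. For all $h_1,\dots,h_C\ge0$, every sufficiently high tree contains, for some colour $s$, a tree of height $h_s$ whose pairs all have colour $s$. We use induction on $\sum h_s$. If some $h_s=0$, a single point will do. Otherwise let $h_0$ be a height that suffices for each of the $C$ vectors obtained by lowering one $h_s$ by one.

Take a sufficiently high tree $L\cup R$ and a tree $L_0\subseteq L$ of height $Ch_0$. Colour each $y\in R$ by the list of colours of the pairs $\{x,y\}$, $x\in L_0$. By (i), this list is constant on a tree $R_1\subseteq R$ of height $h_0$. Applying (i) to $L_0$, we find a tree $L_1\subseteq L_0$ of height $h_0$ such that all pairs between $L_1$ and $R_1$ have the same colour $s$.

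Apply the induction hypothesis, with $h_s$ lowered, to $L_1$ and to $R_1$. If either application gives a tree in a colour other than $s$, we are done. Otherwise both give trees of height $h_s-1$ in colour $s$, and their union is the required tree. □
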